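# Identifiable Object-Centric Representations via Permutation Symmetry

Claude

*Autonomous unpublished manuscript*

## Abstract

Slot-based models represent an image as an unordered set of vectors. Existing guarantees that each vector describes one object rely on structured decoders, and they treat the missing order as an obstacle. We prove that the missing order is itself a source of identifiability. For scenes of $K$ independent objects drawn from a Gaussian mixture in $\mathbb R^d$, every stable, permutation-invariant encoder is approximately object-centric when $K$ and $d$ are large. Up to few exceptions, each of its slots is either idle or determined by a single object. This holds with no assumption on the decoder, for any slot dimension, and for up to nearly $K^2$ slots. If the scene can be stably reconstructed from $K$ slots, then slots and objects are matched through one shared, approximately invertible map. For two generative models with permutation-invariant decoders and bounded relative distortion, the relative error is $O(K^{-1/2}+d^{-1/2})$, which is optimal for $d\ge K$.

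## 1 Introduction

An object-centric model should store each object of a scene in its own *slot* [2]. Fitting the data does not ensure this [3, 4]. If $s_1,s_2$ are independent standard Gaussian objects, the slots $(s_1\pm s_2)/\sqrt2$ have the same distribution and carry the same information.

Most identifiability results exclude such solutions by limiting how slots interact in the decoder [5, 6, 7]. Yet objects also emerge with Transformer decoders, which obey no such limits [13, 14]. Motivated in part by this, Kori et al. [1] replace additivity with a Gaussian mixture prior and a piecewise affine, weakly injective decoder. They observe that practical decoders ignore the order of the slots and so cannot be injective, and they leave this case open.

We show that permutation invariance can take the place of decoder structure. To mix objects in pairs, an encoder must choose the pairs. An image carries no object indices, so the choice must depend on the objects' attributes. In high dimension, no stable statistic can distinguish one pair from another. An encoder that mixes one pair must therefore mix a constant fraction of all pairs, and it does not have enough slots to do so.

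**Table 1:** What each guarantee requires of the decoder.

| Method | Decoder | Source of identifiability | Error |
|---|---|---|---|
| [5, 6, 7] | limited slot interactions, injective | mixing function | zero |
| [1, 8] | piecewise affine, weakly injective | mixture prior | zero |
| [9] | piecewise affine | prior without symmetry | zero |
| [10, 11] | nearly isometric | geometry | small if distortion is near 1 |
| **Theorem 2** | **none** | symmetry and encoder stability | vanishes as $K,d$ grow, for any fixed Lipschitz constant |

**Contributions.** **(i)** We prove that a slot which responds to two objects responds almost as strongly to a constant fraction of all objects (Theorem 1). **(ii)** We deduce a slot identifiability theorem that uses no decoder (Theorem 2). **(iii)** We obtain identifiability up to a permutation and one shared map, both for autoencoders and for generative models with permutation-invariant decoders (Theorems 3 and 4). **(iv)** We show that the rates in $K$ in Theorems 2 and 4 are essentially optimal, and that each hypothesis on the encoder is needed (§6).

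## 2 Related Work

**Identifiable Representation Learning.** Kivva et al. [8] identify Gaussian mixture priors under piecewise affine decoders. Wu [9] admits non-injective decoders of this type, but identifies the decoder only when the prior has no affine symmetry. This excludes exchangeable slots. Buchholz and Schölkopf [11] and Nelson et al. [10] allow general nonlinear decoders, with errors that vanish as the decoder approaches an isometry. Our errors vanish at any fixed distortion.

**Object-Centric Learning.** Slots can be identified under compositional [5], additive [6] or low-order-interaction [7] decoders. These results are exact and allow dependent objects, so ours do not subsume them. Mansouri et al. [12] handle unordered objects using weak supervision from perturbations. The closest work is [1]. From it we take the mixture prior, the goal of one map shared by all slots, and the idea of viewing the slots of an image as Gaussian components.

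**Symmetry and Influences.** That symmetry spreads influence is a theme of Bourgain and Kalai [20] and of Khot and Naor [21]. Theorem 1 is a metric analogue of the classical scarcity of small-index subgroups of the symmetric group [22, §5.2]. Lemma 3 combines Talagrand's boundary measure [16, 18] with a conclusion in the style of Friedgut, Kalai and Naor [19]. Its proof uses the semigroup method [17, 23].

## 3 Background

**Notation.** A *scene* is $\mathbf s=(s_1,\dots,s_K)\in(\mathbb R^d)^K$, with $K\ge2$. The scene $\mathbf s^{j\to x}$ has object $j$ replaced by $x$. We write $|\cdot|$ for the Euclidean norm. The *matching distance* between multisets of $K$ vectors is
$$W(Y,Y')=\min_\pi\sum_{k=1}^K|y_k-y'_{\pi(k)}|.$$
A set is *$\Delta$-separated* if its distinct points are more than $\Delta$ apart. Constants $C,c>0$ depend only on the parameters $w$ and $p$ below, and in Theorem 3 also on $B$.

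**Assumption 1 (Mixture of Objects).** The objects are i.i.d. from $\nu=\sum_iw_i\,\mathcal N(\mu_i,\Sigma_i)$, where $w_i\ge w>0$ and $\Sigma_i\preceq I$.

The covariance bound only fixes the units. The component that generates an object is its *label*. Unless stated otherwise, $x$ denotes a fresh draw from $\nu$.

**Slot Identifiability.** The equivalence relation of [1] allows a permutation of the slots and one affine map shared by all of them. With unrestricted decoders, the shared map must be allowed to be nonlinear. Our goal is therefore to show that the slots are close to $\{\phi(s_1),\dots,\phi(s_K)\}$ for a single map $\phi$.

## 4 Stable Slot Encoders

Let $f$ render scenes as images, and let $f_e$ encode an image as a set of slots in $\mathbb R^n$, where $n$ is arbitrary. All our hypotheses concern the composite $H=f_e\circ f$. Neither map has to be injective.

**Assumption 2 (Symmetry and Slot Budget).** $H(\mathbf s)$ does not depend on the order of the objects. It is a nonempty set of at most $N$ points, where $N\ge K$ and $N(\log_2N)^2<(wK/2)^2$.

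The symmetry is automatic when the image does not depend on the order of the objects.

**Assumption 3 (Continuity).** Moving one object by a distance $\varepsilon$ changes $H(\mathbf s)$ by at most $L\varepsilon$ in Hausdorff distance.

**Assumption 4 (Bounded Response).** For some $p\in[1,2)$,
$$\mathbb E\sum_{y\in H(\mathbf s)}\operatorname{dist}\big(y,H(\mathbf s^{1\to x})\big)^p\le\Lambda^p.$$

Assumption 4 bounds the total movement of the slots when one object is replaced. It does not say which slots move. The entangled example of §1 satisfies it with $\Lambda$ of the same order as for the ideal encoder.

If $H$ is $B$-Lipschitz for $W$ and the objects are standard Gaussian, then Assumptions 3 and 4 hold with $L=B$, $p=1$ and $\Lambda=B\sqrt{2d}$.

**Influences.** The *influence* of object $j$ on a slot $y$ is
$$\delta_j(\mathbf s,y)=\mathbb E_x\operatorname{dist}\big(y,H(\mathbf s^{j\to x})\big).$$
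We write $\delta_{(1)}\ge\dots\ge\delta_{(K)}$ for the sorted influences. This definition needs no correspondence between slots and objects, or between the slots of different scenes.

## 5 Theory: Slot Identifiability from Symmetry

**Theorem 1 (One Object or Many).** *Under Assumptions 1–3, with probability at least $1-CK^{-10}$, every slot $y\in H(\mathbf s)$ satisfies*
$$\delta_{(2)}(\mathbf s,y)\le\delta_{(\lceil wK/4\rceil)}(\mathbf s,y)+CL\log^{3/2}K.$$

*Proof sketch.* If some slot singles out a small group of objects, then by concentration every group with the same labels is singled out by some slot. Counting these groups exceeds the slot budget. See Appendix B.

Our main result gives the structure of the whole encoder. Its resolution is
$$\mathcal E=\sqrt{\log K}\,\Big[\Lambda K^{\frac12-\frac1p}+\Lambda^{\frac p2}\big(L\log^{3/2}K\big)^{1-\frac p2}\Big].$$
For a $B$-Lipschitz encoder of standard Gaussian objects, $\mathcal E$ is of order $B\sqrt d\,(K^{-1/2}+d^{-1/4})$ up to logarithms. For comparison, two objects are about $\sqrt{2d}$ apart.

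**Theorem 2 (Decoder-Free Slot Identifiability).** *Suppose Assumptions 1–4 hold, and let $\Delta>0$ and $0<\zeta\le\frac12$. There are a fixed set $\mathcal C\subset\mathbb R^n$ with $|\mathcal C|\le K^{14}$ and a map $\Phi$ from single objects to finite, possibly empty, subsets of $\mathbb R^n$, with the following properties.*

*(a) The slots at distance more than $6\Delta$ from $\mathcal C\cup\Phi(s_1)\cup\dots\cup\Phi(s_K)$ can be covered by $R(\mathbf s)$ balls of radius $\Delta$, where*
$$\mathbb ER\le\frac C\zeta\Big(\sqrt{NK}\,\frac{\mathcal E}{\Delta}+\frac1K\Big).$$

*(b) Given $s_k=x$, each point of $\Phi(x)$ is within $\Delta$ of a slot with probability at least $1-\zeta$.*

*(c) With probability at least $1-4K^{-8}$, the lists $\Phi(s_k)$ are pairwise more than $2\Delta$ apart.*

*(d) $|\Phi(x)|\le2N$ always, and $\mathbb E|\Phi(x)|\le\dfrac{N+1}{(1-\zeta)K}$.*

*Proof sketch.* We replace each slot by the region under a Gaussian density centred at it. For each point, we consider the event that one of these regions contains it. By Theorem 1, these events have small boundary once one object per slot is disregarded. An isoperimetric inequality shows that a rare event of this kind is caused by a single object. See Appendix C.

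*Remark.* Take $N=K$, $\zeta$ fixed and $\Delta=\mathcal E/\varepsilon$. Outside about $\varepsilon K$ small balls, every slot is then one of two kinds. It is *idle*, meaning near $\mathcal C$ and so describable by $O(\log K)$ bits, or it is *bound* to one object and reappears when all the other objects are redrawn. Both qualifications are needed, since an encoder may have constant slots or devote a slot to $\sum_ks_k$.

Reconstruction rules out collapse. The map $G$ below may let all slots interact.

**Theorem 3 (Identifiable Autoencoders).** *Let $B\ge1$, and suppose Assumption 1 holds with $|\mu_i|\le B\sqrt d$ and $\Sigma_i\succeq B^{-2}I$. Let $H$ map multisets of $K$ objects to multisets of $K$ slots in $\mathbb R^n$, and let $G$ map such multisets of slots back to multisets of $K$ objects. Suppose both are $B$-Lipschitz for $W$, and*
$$\mathbb E\sum_{y\in H(\mathbf s)}|y|^2\le B^2Kd,\qquad\mathbb E\,W\big(G(H(\mathbf s)),\mathbf s\big)\le\alpha K\sqrt d.$$
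*Put $\theta=\alpha+(K^{-1/16}+d^{-1/32})\log K$. Then there are maps $\phi:\mathbb R^d\to\mathbb R^n$ and $\psi:\mathbb R^n\to\mathbb R^d$, and an ordering $y_1,\dots,y_K$ of each $H(\mathbf s)$, such that*
$$\frac1K\sum_{k=1}^K\mathbb E\min\Big\{1,\frac{|y_k-\phi(s_k)|+|\psi(y_k)-s_k|}{\sqrt d}\Big\}\le C\sqrt\theta.$$

*Proof sketch.* Exceptional slots are few, and idle slots carry too little information to reconstruct an object. Hence almost every object has a slot of its own. See Appendix D.

Finally we turn to the setting of [1], in which two generative models produce the same data. Here the rate is optimal.

**Theorem 4 (Permutation-Invariant Generative Models).** *Let $d\ge3$ and $K\ge7$. Let $(\nu,f)$ and $(\hat\nu,\hat f)$ generate the same image distribution, where both priors satisfy Assumption 1 and both decoders are injective functions of the multiset of $K$ slots in $\mathbb R^d$. Suppose $H=\hat f^{-1}\circ f$ is a bijection, and that $H$ and $H^{-1}$ are $L$-Lipschitz for $W$. Then there are $L$-Lipschitz maps $\phi,\psi:\mathbb R^d\to\mathbb R^d$ and an ordering $\hat s_1,\dots,\hat s_K$ of each $H(\mathbf s)$ such that, for every $k$,*
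$$\mathbb E|\hat s_k-\phi(s_k)|+\mathbb E|s_k-\psi(\hat s_k)|\le CL\Big(1+\frac\varrho{\sqrt K}\Big).$$
*Here $\varrho$ bounds the mean distance between two independent objects under either prior.*

*Proof sketch.* A covering argument assigns each slot to an object. Swapping two other objects shows that they have nearly equal influence on that slot, and many small independent influences largely cancel. See Appendix E.

*Remark.* When $\varrho\asymp\sqrt d$, the error relative to $\varrho$ is $O(L(K^{-1/2}+d^{-1/2}))$. The hypothesis on $H$ holds if both decoders are homeomorphisms onto the same set of images and distort the lengths of curves by a factor of at most $\sqrt L$.

## 6 Case Studies: Sharpness

Let $\nu=\mathcal N(0,I_d)$, with $K\to\infty$ and $d/\log K\to\infty$. Call an encoder *$\Delta$-entangled* if the following holds for every list map $\Phi$ with $|\Phi|\le K^{20}$. With probability tending to one, at least $K/4$ slots, pairwise at least $\sqrt d$ apart, are at distance more than $\Delta$ from $\bigcup_k\Phi(s_k)$. Such lists can include the set $\mathcal C$.

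**Proposition 5.**

*(a) **Rate and exponent.** For $1\le p\le2$, the slots $s_k-2K^{-1/p}\sum_js_j$ satisfy the conditions of §4 with $L=1$ and $\Lambda=3\sqrt{2d}$. They are $\frac12K^{1/2-1/p}\sqrt d$-entangled.*

*(b) **Symmetry.** For even $K$, the slots $(s_{2i-1}\pm s_{2i})/\sqrt2$ satisfy every assumption except symmetry, with $L=p=1$ and $\Lambda=2\sqrt d$. They are $\frac14\sqrt d$-entangled.*

*(c) **Continuity.** There is a $\frac14\sqrt d$-entangled encoder that satisfies every assumption except Assumption 3, with $N=K$, $p=1$ and $\Lambda=O(\sqrt d)$.*

*(d) **Slot budget.** The $\binom K2$ slots $s_k+s_l$ are symmetric and satisfy Assumption 3 with $L=1$, but violate the conclusion of Theorem 1.*

The proof is in Appendix F. By (a), the resolution in Theorem 2 is optimal up to $\sqrt{\log K}$ when $N=K$ and $d\ge K^2\log^3K$. Moreover, no vanishing error is possible at $p=2$.

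For $p=1$, the map $H$ in (a) is an orthogonal involution and is $3$-Lipschitz for $W$. Taking $\hat f=f\circ H$ shows that Theorem 4 is optimal up to a constant for $d\ge K$. Here $f$ can be piecewise affine, for instance a sorting-based embedding [27]. So exact slot identifiability can fail for permutation-invariant piecewise affine decoders with a Gaussian prior.

## 7 Discussion

The usual counterexample to identifiability mixes a chosen pair of latent variables, and so relies on their having names. Objects in an image have none. We have shown that for many high-dimensional objects, every stable encoder is consequently close to one that treats the objects separately. This gives a reason for objects to emerge that does not depend on the decoder, and it extends the guarantee sought in [1], in approximate form, to permutation-invariant decoders.

**Limitations & Future Work.** The guarantees need large $K$ and $d$, and objects must be independent. We have not optimized the constants, the dependence on $d$ in Theorem 2, or the exponents in Theorem 3. We do not prove that training produces a stable encoder, and abrupt full occlusion can make $L$ large. A network with ordered outputs must reassign its slots somewhere [15], so it may agree with a stable $H$ only with probability $1-\eta$. Theorem 2(a) then holds for that network with $\eta N$ added to the bound.

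## Appendix A. Product Space Inequalities

All given maps are Borel, and all finite selections are made measurably, up to null sets. We use the Efron–Stein inequality and the following standard facts [24, 25].

- If $F$ is a $\lambda$-Lipschitz function of a standard Gaussian vector, then $\mathbb P(F-\mathbb EF>u)\le e^{-u^2/2\lambda^2}$ and $\operatorname{Var}F\le\lambda^2$. Since $\Sigma_i\preceq I$, both bounds apply to objects conditioned on their labels.
- By the Chernoff bound, every label occurs at least $wK/2$ times, except with probability $w^{-1}e^{-wK/8}\le CK^{-10}$.
- Let $P_tg(\mathbf s)=\mathbb Eg(\xi)$, where independently each $\xi_j$ equals $s_j$ with probability $e^{-t}$ and is otherwise redrawn from $\nu$. Then $P_t$ multiplies the degree-$m$ part of the Hoeffding decomposition by $e^{-mt}$, and
$$-\partial_tP_tg(\mathbf s)=\sum_j\mathbb E_x\big[P_tg(\mathbf s)-P_tg(\mathbf s^{j\to x})\big].$$

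Write $|\nabla g|(\mathbf s)^2=\sum_j\mathbb E_x|g(\mathbf s)-g(\mathbf s^{j\to x})|^2$. The first two lemmas are versions of known estimates [17, 23], proved here for completeness.

**Lemma 1 (Smoothing).** *If $g$ is vector-valued and $|g|\le1$, then $|\nabla P_tg|\le(e^t-1)^{-1/2}$ everywhere.*

*Proof.* Fix $\mathbf s$ and put $g_j(x)=\mathbb Eg(\xi^{j\to x})$. Then
$$P_tg(\mathbf s)-P_tg(\mathbf s^{j\to x})=e^{-t}\big(g_j(s_j)-g_j(x)\big).$$
Comparing two independent copies of $\xi_j$ gives
$$\operatorname{Var}g_j(\xi_j)\ge e^{-t}(1-e^{-t})\,\mathbb E_x|g_j(s_j)-g_j(x)|^2.$$
The $\xi_j$ are independent, so Bessel's inequality gives $\sum_j\operatorname{Var}g_j(\xi_j)\le\operatorname{Var}g(\xi)\le1$. Combining these three relations proves the claim. ∎

**Lemma 2 ($L^1$ Poincaré Inequality).** *If $F$ is vector-valued and square integrable, then $\mathbb E|F-\mathbb EF|\le\frac\pi2\,\mathbb E|\nabla F|$.*

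*Proof.* Let $g=(F-\mathbb EF)/|F-\mathbb EF|$, with $0/0=0$. Then
$$\mathbb E|F-\mathbb EF|=\frac12\int_0^\infty\sum_j\mathbb E\big\langle F(\mathbf s)-F(\mathbf s^{j\to x}),\,P_tg(\mathbf s)-P_tg(\mathbf s^{j\to x})\big\rangle\,dt.$$
Apply Cauchy–Schwarz, Lemma 1 and $\int_0^\infty(e^t-1)^{-1/2}dt=\pi$. ∎

**Lemma 3 (Isoperimetry with One Object Exempted).** *Let $K\ge3$, and let $A$ be a set of scenes with probability $a$. Define*
$$b(A)=\mathbb E\Big[\mathbf 1_A(\mathbf s)\min_{o}\Big(\sum_{j\ne o}\mathbb P_x(\mathbf s^{j\to x}\notin A)\Big)^{1/2}\Big].$$
*Then*
$$\mathbb E\Big[\mathbf 1_A(\mathbf s)\big(1-\max_k\mathbb P(A\mid s_k)\big)\Big]\le2b(A)+Ka^{3/2}.$$

*Proof.* Put $g_t=P_t\mathbf 1_A$ and $S(t)=\mathbb E[\mathbf 1_Ag_t]$. The pair $(\mathbf s,\mathbf s^{j\to x})$ is exchangeable, so pairs with both scenes in $A$ cancel, and
$$-S'(t)=\sum_j\mathbb E\Big[\mathbf 1_A(\mathbf s)\,\mathbf 1_{A^c}(\mathbf s^{j\to x})\big(g_t(\mathbf s)-g_t(\mathbf s^{j\to x})\big)\Big].$$
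Since $g_t\ge0$, the minimizing index $j=o(\mathbf s)$ contributes at most $S(t)$. For the other indices, use Cauchy–Schwarz and Lemma 1 applied to $2\cdot\mathbf 1_A-1$. This gives
$$-S'(t)\le S(t)+\frac{b(A)}{2\sqrt{e^t-1}}.$$
Multiplying by $e^t$ and integrating over $[0,\log2]$ yields $2S(\log2)\ge S(0)-b(A)$.

Let $V_1$ and $V_{\ge2}$ be the squared norms of the parts of $\mathbf 1_A$ of degree one and of degree at least two. Then
$$S(0)=a^2+V_1+V_{\ge2},\qquad2S(\log2)\le2a^2+V_1+\tfrac12V_{\ge2}.$$
Hence $V_{\ge2}\le2a^2+2b(A)$.

Put $a_k=\mathbb P(A\mid s_k)$. The part of degree at most one is $\sum_ka_k-(K-1)a$, so
$$\mathbb E\Big[\mathbf 1_A\Big(1-\sum_ka_k\Big)\Big]=V_{\ge2}-(K-1)a^2\le2b(A).$$
Finally, $(\sum_ka_k-\max_ka_k)^2\le\sum_{k\ne l}a_ka_l$, and the right side has mean at most $K^2a^2$. By Cauchy–Schwarz, replacing the sum with the maximum costs at most $\sqrt a\cdot Ka$. ∎

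## Appendix B. Proof of Theorem 1

Put $m=\lceil wK/2\rceil$. Condition on the labels, and assume that each occurs at least $m$ times.

**Claim.** *Let $1\le t\le m$ and $1\le M<m$ be integers with $N<(m/M)^t$. With probability at least $1-4K^{-10}$, every slot satisfies*
$$\delta_{(t)}\le\delta_{(M+1)}+64Lt\sqrt{\log K}.$$

For a tuple $I$ of $t$ distinct indices, define
$$F_I(\mathbf s)=\max_{y\in H(\mathbf s)}\Big[\min_{i\in I}\delta_i(\mathbf s,y)-\delta_{(M+1)}(\mathbf s,y)\Big].$$
Each $\delta_j$ is $1$-Lipschitz in $y$ and $L$-Lipschitz in each object. By Assumption 3, $F_I$ is therefore $4L$-Lipschitz in each object.

Suppose $I$ and $I'$ have the same sequence of labels. Some label-preserving permutation $\tau$ of $I\cup I'$ sends $I$ to $I'$. By symmetry of $H$,
$$F_{I'}(\mathbf s)=F_I(s_{\tau(1)},\dots,s_{\tau(K)}).$$
Given the objects outside $I\cup I'$, the variables $F_I$ and $F_{I'}$ thus have the same law. Each is a $4L\sqrt{2t}$-Lipschitz function of a standard Gaussian vector. With $u=32Lt\sqrt{\log K}$, concentration gives
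$$\mathbb P(|F_I-F_{I'}|>2u)\le4K^{-16t}.$$
There are at most $K^{2t}$ pairs. So with probability at least $1-4K^{-10}$, we have $|F_I-F_{I'}|\le2u$ for all of them.

On this event, suppose a slot has $\delta_{(t)}>\delta_{(M+1)}+2u$. Let $I$ list its $t$ largest influences. Then $F_I>2u$, so $F_{I'}>0$ for every $I'$ with the same labels. There are at least $m(m-1)\cdots(m-t+1)$ such tuples.

A slot can witness $F_{I'}>0$ only if every index of $I'$ is among the at most $M$ indices with $\delta_j>\delta_{(M+1)}$. Each slot therefore witnesses at most $M(M-1)\cdots(M-t+1)$ tuples, which is at most a fraction $(M/m)^t$ of them. This forces $N\ge(m/M)^t$, a contradiction. The claim follows.

Let $t_0=\lfloor\log_2N\rfloor+1$. Assumption 2 gives $m>\sqrt N\log_2N$. Hence the claim applies to both $(t,M)=(2,t_0-1)$ and $(t,M)=(t_0,\lfloor m/2\rfloor)$. Chaining the two conclusions gives
$$\delta_{(2)}\le\delta_{(\lfloor m/2\rfloor+1)}+64L(2+t_0)\sqrt{\log K}.$$
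Since $\lfloor m/2\rfloor+1\ge\lceil wK/4\rceil$ and $N\le K^2$, the theorem follows. ∎

## Appendix C. Proof of Theorem 2

Assumption 2 implies $K\ge3$ and $N\le K^2$.

**Step 1: The lists.** Define
$$Q_\rho(y)=\mathbb P\big(\operatorname{dist}(y,H(\mathbf s))\le\rho\big),$$
and let $Q_\rho(y\mid x)$ be the same probability with $s_1$ fixed to $x$. Call $y$ *idle* if $Q_{3\Delta}(y)>K^{-12}$, and *active* otherwise.

Over any $2\rho$-separated set, each of $Q_\rho$ and $Q_\rho(\cdot\mid x)$ sums to at most $N$, because the balls of radius $\rho$ are disjoint. Let $\mathcal C$ be a maximal $6\Delta$-separated set of idle points. Then $|\mathcal C|\le K^{14}$. Let $\Phi(x)$ be a maximal $2\Delta$-separated subset of
$$\Gamma(x)=\{y\text{ active}:Q_\Delta(y\mid x)\ge1-\zeta\}.$$
Then $|\Phi(x)|\le2N$, and (b) holds.

For an active point $y$,
$$\tfrac12\,\mathbb P_x\big(\operatorname{dist}(y,\Phi(x))\le2\Delta\big)\le Q_{3\Delta}(y)\le K^{-12}.$$
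A union bound over pairs of objects and list entries gives (c).

On the event in (c), distinct list entries cannot be within $\Delta$ of the same slot. Counting entries that are within $\Delta$ of a slot, we obtain
$$(1-\zeta)K\,\mathbb E|\Phi|\le N+2NK\cdot4K^{-8}\le N+1.$$
This proves (d).

Let $Y(\mathbf s)$ be a maximal $\Delta$-separated subset of the active slots that lie in no $\Gamma(s_k)$, and put $R=|Y|$. The balls of radius $\Delta$ around $Y$ cover the slots described in (a). It remains to bound $\mathbb ER$.

**Step 2: From slots to events.** Let $\gamma_y$ be the density of $\mathcal N(y,r^2I)$, with $r=\Delta/\sqrt{176\log K}$. As in correlated sampling [26], consider the region
$$U_y=\{(z,u)\in\mathbb R^n\times\mathbb R:0<u<\gamma_y(z)\}.$$
It has volume one. If $|y-y'|>\Delta$, then
$$\operatorname{vol}(U_y\cap U_{y'})\le\int\sqrt{\gamma_y\gamma_{y'}}=e^{-|y-y'|^2/8r^2}\le K^{-22}.\tag{1}$$

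For $\omega\in\mathbb R^{n+1}$, let $A_\omega$ be the set of scenes having a slot $y$ with $\omega\in U_y$. Write $a(\omega)=\mathbb P(A_\omega)$ and $a(\omega\mid x)=\mathbb P(A_\omega\mid s_1=x)$. Note that $\int a\le N$.

Fix $y$. If $A_\omega$ occurs, then either some slot is within $\Delta$ of $y$, or $\omega\in U_{y'}$ for a slot $y'$ farther away. By (1), the probability of the second event has integral at most $K^{-20}$ over $\omega\in U_y$, also when $s_1$ is fixed. So for $y\in Y$,
$$\int_{U_y}\max_ka(\omega\mid s_k)\,d\omega\le1-\zeta+K^{-19},\qquad\int_{U_y}a\le2K^{-12}.$$
By the second inequality, the part of $U_y$ outside $\mathcal R=\{\omega:a(\omega)\le K^{-8}\}$ has volume at most $2K^{-4}$. Hence
$$\zeta\le\int_{U_y\cap\mathcal R}\big(1-\max_ka(\omega\mid s_k)\big)\,d\omega+3K^{-4}.$$
Sum over $y\in Y$. By (1), overlaps between the regions contribute at most $N^2K^{-22}$. Therefore
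$$\zeta R\le\int_{\mathcal R}\mathbf 1_{A_\omega}(\mathbf s)\big(1-\max_ka(\omega\mid s_k)\big)\,d\omega+CK^{-2}.$$
Take expectations and apply Lemma 3. Since $\int_{\mathcal R}Ka^{3/2}\le K^{-3}N\le1/K$, we get
$$\zeta\,\mathbb ER\le2\int b(A_\omega)\,d\omega+\frac CK.\tag{2}$$

**Step 3: The boundary contributed by one slot.** Fix $\mathbf s$ and $y\in H(\mathbf s)$. Let $o$ be the object with the largest influence on $y$. Let $y_j(x)$ be a nearest point to $y$ in $H(\mathbf s^{j\to x})$, and put
$$D_j(x)=|y-y_j(x)|,\qquad T=\sum_j\mathbb E_xD_j^p,$$
$$\beta(\mathbf s,y)=\int_{U_y}\Big(\sum_{j\ne o}\mathbb P_x\big(\omega\notin U_{y_j(x)}\big)\Big)^{1/2}d\omega.$$
If $\mathbf s^{j\to x}\notin A_\omega$, then $\omega\notin U_{y_j(x)}$. Consequently
$$\int b(A_\omega)\,d\omega\le\mathbb E\sum_{y\in H(\mathbf s)}\beta(\mathbf s,y).\tag{3}$$
We always have $\beta\le\sqrt K$. So scenes where Theorem 1 fails contribute at most $C/K$ to (3).

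Consider any other scene. Since $\sum_j\delta_j^p\le T$, Theorem 1 gives, for all $j\ne o$,
$$\delta_j\le(4T/wK)^{1/p}+CL\log^{3/2}K.$$
The function $D_j$ is $L$-Lipschitz and has mean at most $\delta_j/w$ under each mixture component. By concentration,
$$\mathbb P_x(D_j>D_*)\le K^{-10}\quad(j\ne o),\qquad D_*=C\big[(T/K)^{1/p}+L\log^{3/2}K\big].\tag{4}$$

A uniform point of $U_y$ can be written as $\omega=(z,e^{-v}\gamma_y(z))$, with $z\sim\gamma_y$ and $v$ an independent standard exponential. Let $|y-y'|=D$. Then $\omega\notin U_{y'}$ exactly when
$$v\le\frac{D^2}{2r^2}+\frac DrZ,$$
where $Z=\langle z-y,y-y'\rangle/(rD)$ is standard normal. Put $\lambda=r\min(v,1)$. If $D\le\lambda$, this inequality forces $Z\ge\lambda/2D$. By the fourth moment of $Z$,
$$\mathbb P(\omega\notin U_{y'}\mid v)\le48\min(1,D/\lambda)^4.$$
For $D\le D_*$, the right side is at most $48D^pq(\lambda)^2$, where
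$$q(\lambda)=\lambda^{-p/2}\min(1,D_*/\lambda)^{2-p/2}.$$
The function $q$ is decreasing. Because $p<2$, its integral over $(0,\infty)$ is at most $CD_*^{1-p/2}$. Jensen's inequality in $z$, together with (4), now gives
$$\beta\le C\sqrt T\int_0^\infty q\big(r\min(v,1)\big)e^{-v}dv+K^{-9/2}\le\frac Cr\sqrt T\,D_*^{1-p/2}+K^{-9/2}.\tag{5}$$

**Step 4: Summing over slots.** By the definition of $D_*$,
$$\sqrt T\,D_*^{1-p/2}\le C\Big[T^{1/p}K^{\frac12-\frac1p}+\sqrt T\,\big(L\log^{3/2}K\big)^{1-\frac p2}\Big].$$
Assumption 4 and symmetry give $\mathbb E\sum_yT\le K\Lambda^p$. By Hölder's inequality and $N\ge K$,
$$\mathbb E\sum_yT^{1/p}\le N^{1-1/p}K^{1/p}\Lambda\le\sqrt{NK}\,\Lambda,\qquad\mathbb E\sum_y\sqrt T\le\sqrt{NK}\,\Lambda^{p/2}.$$
So (3) and (5) yield $\int b(A_\omega)\,d\omega\le C\sqrt{NK}\,\mathcal E/\Delta+C/K$. Substituting into (2) proves (a). ∎

## Appendix D. Proof of Theorem 3

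We may assume that $\theta$ is below a small constant. Then $K$ is large and $d\ge\log^{32}K$. The set underlying $H(\mathbf s)$ satisfies Assumptions 2–4 with $N=K$, $L=B$, $p=1$ and $\Lambda=C\sqrt d$. Put
$$t=\big[(K^{-1/2}+d^{-1/4})\log^2K\big]^{1/8}.$$
Then $\mathcal E\le Ct^8\sqrt d$ and $t\sqrt{\log K}\le\theta$. Theorem 2 with $\Delta=t\sqrt d$ and $\zeta=t$ gives $\mathbb ER\le CKt^6$.

**Step 1: Few slots are exceptional, counted with multiplicity.** Put $\Delta'=4\Delta\sqrt{\log K}$ and $\mathcal I=\{y:Q_{\Delta'}(y)>K^{-12}\}$. As in Appendix C, $\mathcal I$ lies within $2\Delta'$ of a set $\mathcal C'$ with at most $K^{13}$ points. Let $\chi(y)=\min\{1,\operatorname{dist}(y,\mathcal I)/\Delta\}$.

Let $\kappa$ be a Hilbert space feature map with $\langle\kappa(y),\kappa(y')\rangle=e^{-|y-y'|^2/\Delta^2}$. Summing with multiplicity, define
$$\Psi(\mathbf s)=\sum_{y\in H(\mathbf s)}\chi(y)\kappa(y).$$
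For an independent scene $\mathbf s'$,
$$\|\mathbb E\Psi\|^2=\mathbb E\langle\Psi(\mathbf s),\Psi(\mathbf s')\rangle\le K^2(K^{-12}+K^{-16})\le1.$$
The map $\chi\kappa$ is $3/\Delta$-Lipschitz. By Efron–Stein, $\mathbb E\|\Psi\|^2\le CK/t^2$.

Call a slot *exceptional* if it is among those described in Theorem 2(a) and has $\chi=1$. Assign each exceptional slot to one of the $R$ balls containing it, and let $n_i$ be the number assigned to ball $i$. Then $\sum_in_i^2\le e^4\|\Psi\|^2$, so
$$\mathbb E\sum_in_i\le\big(\mathbb ER\cdot e^4\,\mathbb E\|\Psi\|^2\big)^{1/2}\le CKt^2.$$
By Cauchy–Schwarz and the moment bound, moving these slots to the origin costs at most $CtK\sqrt d$ in expectation. Every other slot is within $3\Delta'$ of
$$\mathcal D(\mathbf s)=\{0\}\cup\mathcal C\cup\mathcal C'\cup\bigcup_k\Phi(s_k).$$
Hence $H(\mathbf s)$ is within expected matching distance $C\theta K\sqrt d$ of a multiset supported on $\mathcal D(\mathbf s)$. Note that $|\mathcal D(\mathbf s)|\le K^{15}$.

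**Step 2: Few lists are empty.** Let $\pi_0=\mathbb P(\Phi(x)=\emptyset)$. We show that $\pi_0\le C\theta$, and may assume $\pi_0\ge e^{-d/2}$. Bounding the Gaussian densities by their maxima gives a constant $c$ with
$$\mathbb P_x\big(|x-v|\le c\sqrt d\big)\le e^{-d}\quad\text{for all }v\in\mathbb R^d.\tag{6}$$

Let $\mathcal V$ consist of all orderings of $G(Y)$, as $Y$ ranges over multisets of $K$ points of $\mathcal D(\mathbf s)$. Then $|\mathcal V|\le K^{16K}$. By Step 1 and the hypotheses on $G$,
$$\mathbb E\min_{v\in\mathcal V}\sum_k|s_k-v_k|\le C\theta K\sqrt d.\tag{7}$$

Condition on $J=\{k:\Phi(s_k)=\emptyset\}$ and on the objects outside $J$. This fixes $\mathcal V$, while the objects in $J$ are i.i.d. from $\nu$ conditioned on having an empty list. Let $X_v$ count the $k\in J$ with $|s_k-v_k|\le c\sqrt d$. By (6), each such event has conditional probability at most $e^{-d/2}$. Thus $\mathbb Ee^{dX_v/2}\le2^K$, and
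$$\mathbb E\max_vX_v\le\frac2d\log\big(2^KK^{16K}\big)\le C\theta K.$$
For every $v$ we have $|J|\le X_v+\sum_k|s_k-v_k|/(c\sqrt d)$. With (7), this gives $\pi_0K=\mathbb E|J|\le C\theta K$.

**Step 3: The shared map.** Let $\phi(x)$ be a point of $\Phi(x)$, or $0$ if the list is empty. By Theorem 2(b), except with probability $\pi_0+t$, the list $\Phi(s_k)$ is nonempty and some slot is within $\Delta$ of $\phi(s_k)$. On the event in Theorem 2(c), these slots are distinct for distinct $k$. We can therefore order the slots so that
$$\frac1K\sum_k\mathbb P\big(|y_k-\phi(s_k)|>\Delta\big)\le C\theta.\tag{8}$$

**Step 4: Its inverse.** Let $(x,y)=(s_k,y_k)$ for an independent uniform index $k$. Let $x'$ be a conditionally independent copy of $x$ given $y$. Both $x$ and $x'$ have law $\nu$. By (8), $|\phi(x)-\phi(x')|\le2\Delta$ except with probability $C\theta$.

Form new scenes $\mathbf s,\mathbf s'$ from $K$ independent copies of $(x,x')$. Each has law $\nu^{\otimes K}$. By (8), their $k$-th slots are within $4\Delta$ of each other for all but $C\theta K$ indices in expectation. The moment bound and Cauchy–Schwarz give
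$$\mathbb EW\big(H(\mathbf s),H(\mathbf s')\big)\le C\sqrt\theta\,K\sqrt d.$$
Applying $G$ gives the same bound for $\mathbb EW(\mathbf s,\mathbf s')$.

For $k\ne l$, the objects $s_k$ and $s'_l$ are independent. By (6), all such pairs are more than $c\sqrt d$ apart, except with probability $K^2e^{-d}\le\theta$. On that event,
$$W(\mathbf s,\mathbf s')\ge\sum_k\min\{|s_k-s'_k|,c\sqrt d\}.$$
It follows that $\mathbb E\min\{1,|x-x'|/\sqrt d\}\le C\sqrt\theta$.

Write $x'$ as a function of $y$ and an independent random seed. Fix a seed for which this expectation is at most its average, and call the resulting function $\psi(y)$. Together with (8), this proves the theorem. ∎

## Appendix E. Proof of Theorem 4

**Step 1: Ordering the slots.** In the space of multisets, those with $K$ distinct points have Euclidean neighbourhoods. Near a multiset with exactly one double point, the space is locally $\mathbb R^{(K-1)d}\times(\mathbb R^d/\pm1)$. The second factor is the cone over $\mathbb{RP}^{d-1}$. For $d\ge3$ the local homology therefore has torsion, so this is not a manifold point.

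Such multisets are dense among those with repetitions, and manifold points form an open set. So the manifold points are exactly the multisets with distinct points, and the homeomorphism $H$ preserves them.

Let $\mathcal F\subset(\mathbb R^d)^K$ be the set of tuples of distinct points. It is the complement of finitely many subspaces of codimension at least three, so it is simply connected. It is thus the universal cover of the set of manifold points, with the symmetric group as deck group.

Hence $H$ lifts to a homeomorphism $h$ of $\mathcal F$, and conjugation by $h$ is an automorphism of the symmetric group. For $K\ge7$ every such automorphism is inner. After composing with a fixed permutation, $h$ commutes with all permutations.

Locally on $\mathcal F$, the distance $W$ equals $\sum_k|s_k-s'_k|$. Almost every segment lies in $\mathcal F$, so $h$ extends to all scenes with
$$\sum_k|h_k(\mathbf s)-h_k(\mathbf s')|\le L\sum_k|s_k-s'_k|.\tag{9}$$
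The same holds for $h^{-1}$.

Set $\hat{\mathbf s}=h(\mathbf s)$. This tuple is exchangeable, and its multiset has the law prescribed by the second model. So $\hat{\mathbf s}\sim\hat\nu^{\otimes K}$. It suffices to construct $\phi$, since the same argument applied to $h^{-1}$ gives $\psi$.

Let $\phi(x)=\mathbb E[h_k(\mathbf s)\mid s_k=x]$. By equivariance it does not depend on $k$, and by (9) it is $L$-Lipschitz. Put $X_{kj}(\mathbf s,x)=|h_k(\mathbf s)-h_k(\mathbf s^{j\to x})|$. Lemma 2, applied with $s_k$ fixed, gives
$$\mathbb E|h_k(\mathbf s)-\phi(s_k)|\le\frac\pi2\,\mathbb E\Big(\sum_{j\ne k}\mathbb E_xX_{kj}^2\Big)^{1/2}.\tag{10}$$

**Step 2: Objects with equal labels have nearly equal influence.** Condition on all labels, including that of $x$. Let $x'$ be an independent draw from the component of $x$. Let $I_j$ be the set of objects with the same label as $j$. Fix $j$ and $l\in I_j$, and condition also on the objects other than $j$ and $l$.

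By (9), for any signs $\varepsilon_k$, the function $\sum_k\varepsilon_kX_{kj}$ is $2L$-Lipschitz in each of $s_j$, $s_l$ and $x$. Its variance is therefore at most $12L^2$. Averaging over the signs gives
$$\sum_k\operatorname{Var}X_{kj}\le12L^2.$$
For $k\notin\{j,l\}$, swapping $s_j$ and $s_l$ shows that $X_{kj}(\mathbf s,x)$ and $X_{kl}(\mathbf s,x')$ have the same conditional law. Hence
$$\sum_{k\notin\{j,l\}}\mathbb E\big(X_{kj}(\mathbf s,x)-X_{kl}(\mathbf s,x')\big)^2\le48L^2.$$

For $j\ne k$, let $\bar X_{kj}$ be the average of $\mathbb E_{x'}X_{kl}(\mathbf s,x')$ over $l\in I_j\setminus\{k\}$. This set has at least $|I_j|/2$ elements. By Jensen's inequality,
$$\sum_k\sum_{j\ne k}\mathbb E(X_{kj}-\bar X_{kj})^2\le96KL^2.\tag{11}$$

**Step 3: The averages are small.** Let $m$ be the size of the smallest nonempty label class. The component of $x'$ has weight at least $w$. Whichever component it is, we get
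$$\Big(\sum_{j\ne k}\bar X_{kj}^2\Big)^{1/2}\le\frac{\sqrt2}{w\sqrt m}\sum_l\mathbb E_{x\sim\nu}X_{kl}.$$
By (9),
$$\sum_{k,l}\mathbb E_xX_{kl}\le L\sum_l\mathbb E_x|s_l-x|.$$
Given the labels of the scene, the right side has mean at most $LK\varrho/w$. The Chernoff bound gives $\mathbb Em^{-1/2}\le CK^{-1/2}$.

Combining these bounds with (11), by the triangle inequality and Cauchy–Schwarz,
$$\sum_k\mathbb E\Big(\sum_{j\ne k}\mathbb E_xX_{kj}^2\Big)^{1/2}\le CL\big(K+\varrho\sqrt K\big).$$
By equivariance the $K$ terms on the left are equal. Now (10) proves the theorem. ∎

## Appendix F. Proof of Proposition 5

With probability tending to one, $\langle s_k,s_l\rangle/d=\mathbf 1_{k=l}+o(1)$ uniformly in $k$ and $l$. This gives the pairwise separation of the slots used in (a)–(c).

**A criterion for entanglement.** In (a)–(c), each slot $h_k(\mathbf s)$ commutes with applying one orthogonal map to all objects. Given $s_l$, the component of $h_k$ orthogonal to $s_l$ thus has a rotation-invariant law.

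Suppose this component has length at least $2\Delta$. For $h_k$ to be within $\Delta$ of a given point, the direction of the component must then lie in a spherical cap of angular radius $30^\circ$. This has probability at most $e^{-cd}$.

Take a union bound over $k$, $l$ and the entries of $\Phi(s_l)$. Except with probability $K^{22}e^{-cd}=o(1)$, every slot at distance at least $2\Delta$ from all the lines $\mathbb Rs_l$ is more than $\Delta$ from $\bigcup_l\Phi(s_l)$.

**(a)** Moving one object by $\varepsilon$ moves its own slot by at most $\varepsilon$ and every other slot by $2K^{-1/p}\varepsilon$. This gives the stated $L$ and $\Lambda$. Given $s_l$, the component of $h_k$ orthogonal to $s_l$ is an isotropic Gaussian with variance at least $4(K-2)K^{-2/p}$ per coordinate. With probability tending to one, all these components have length at least $K^{1/2-1/p}\sqrt d$. The criterion applies.

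**(b)** Moving one object by $\varepsilon$ moves two slots by $\varepsilon/\sqrt2$ each, which gives $L$ and $\Lambda$. Every slot is at distance at least $(2^{-1/2}-o(1))\sqrt d$ from all the lines $\mathbb Rs_l$. The criterion applies.

**(c)** Partition $\mathbb R^d$ into $K$ spherical shells of equal $\nu$-measure. If $s_k$ shares its shell with exactly one other object $s_l$, let $h_k=2s_k+s_l$. Otherwise let $h_k=s_k$. This encoder is symmetric.

Replacing one object changes at most five slots, and the largest slot norm has mean $O(\sqrt d)$. So $\Lambda=O(\sqrt d)$. The fraction of paired objects has mean tending to $1/e>1/4$ and, by Efron–Stein, variance $O(1/K)$. Their slots are at distance at least $(1-o(1))\sqrt d$ from all the lines $\mathbb Rs_j$. The criterion applies.

**(d)** For the slot $y=s_k+s_l$ we have $\delta_j=0$ whenever $j\notin\{k,l\}$. Near-orthogonality of the objects gives $\delta_k,\delta_l\ge\sqrt d$ with probability tending to one. Thus $\delta_{(2)}\ge\sqrt d$ and $\delta_{(3)}=0$. This violates the conclusion of Theorem 1 whenever $d/\log^3K\to\infty$. ∎
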